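# Optimal Stopping with Dynamic Variational Preferences and Unbounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how heavy losses may be before the infinite horizon theory of optimal stopping in [12] breaks down. Preferences are obtained by iterating one law-invariant convex risk measure, payoffs are bounded above, and $L$ denotes the largest loss along a path. Unless the risk measure is the expectation, optional sampling and approximation by finite horizons fail for some $L$ with an exponential tail. Hence no $L^q$ condition suffices. We identify a critical rate $\lambda^*$: exponential moments of $L$ of lower order are insufficient, and those of higher order are sufficient if each single payoff has all exponential moments. For dynamic generalized average value at risk with exponents $\beta,p>1$, we locate the threshold to second order. The condition $\mathbb E[e^{\lambda^*L}(1+L)^{-\kappa}]<\infty$ is sufficient if $0\le\kappa<1-1/\min\{\beta,p\}$ and insufficient if $\kappa>1-1/\min\{\beta,p\}$.

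*Keywords:* Optimal Stopping, Dynamic Variational Preferences, Unbounded Payoffs, Optional Sampling, Entropic Risk, Generalized Average Value at Risk

*JEL-Classification:* C61, C65, D81

## 1 Introduction

A trader deciding when to close a short position and a firm deciding when to abandon a project both face a *stopping problem without a deadline and without a bound on losses*. In practice, such a problem is truncated at a distant horizon and solved by backward induction. For an expected utility maximizer, dominated convergence justifies this procedure whenever the largest loss $L$ along a path is integrable.

For an uncertainty averse agent, optimal stopping is solved in [18] under multiple priors and in [12] under the *dynamic variational preferences* of [17]. Theorem 4.5 in [12] identifies the infinite horizon value with the smallest *variational supermartingale* above the payoff and with the limit of the truncated values. Payoffs there are uniformly bounded. The concluding section of [12] proposes to relax this assumption and points to risk measures on $L^p$ and Orlicz spaces. Its second example, a recursive version of the *generalized average value at risk* (gAVaR) of [8], is a natural candidate, since its static version is finite on $L^p$.

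In this article we determine how far such an extension can go. We consider preferences built by iterating one law-invariant convex risk measure, and payoffs that are bounded above. Let $\lambda^*$ be the smallest risk aversion for which the entropic risk measure dominates the one-step risk measure. For every $\lambda<\lambda^*$ there is a payoff process with $\mathbb E[e^{\lambda L}]<\infty$ that is worth strictly more than the limit of its truncations. As $\lambda^*=0$ only for the expectation, *no nonlinear preference in this class admits an $L^q$ theory on all filtrations*. Conversely, an exponential moment of order $\lambda>\lambda^*$ restores the theory, provided each single payoff has all exponential moments.

Our main result concerns the boundary. Dynamic gAVaR has parameters $(\theta,\beta,p)$, and its critical rate is $\lambda^*=p(\beta/\theta)^{1/(\beta-1)}$. For $p>1$, the theory survives at this rate and even somewhat below it. In the scale of conditions

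$$\mathbb E\big[e^{\lambda^*L}(1+L)^{-\kappa}\big]<\infty,\qquad\kappa\ge0,$$

it holds for $\kappa<\kappa^*$ and fails for $\kappa>\kappa^*$, where

$$\kappa^*=1-\frac1{\min\{\beta,p\}}.$$

For monotone mean-variance preferences, $\kappa^*=1/2$. Under entropic risk, the theory holds for $\kappa=0$ and fails for every $\kappa>0$. Under gAVaR with $p=1$, it fails already for $\kappa=0$.

Stopping under convex risk measures in continuous time is treated in [3] for bounded rewards, and in [4] and [6] for certain unbounded ones, in each case on a finite horizon. For entropic risk, [15] shows that the Bellman equation may have several solutions when the terminal cost is unbounded. The results closest to ours concern uniqueness for convex quadratic backward stochastic differential equations on a finite Brownian horizon. Uniqueness is obtained in [7] under all exponential moments, in [9] above the critical rate, and in [10] at the critical rate for strongly convex generators.

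Our proof above the critical rate adapts the change of measure in [9]. The use of a concave transform at the boundary is in the spirit of [10]. Integration over crossing levels recalls [2], and our simplest counterexamples are doubling strategies. To our knowledge, the converse for every law-invariant recursion and both sides of the threshold $\kappa^*$ are new.

Section 2 sets up the model. Section 3 extends optional sampling, and Section 4 states the main results. The counterexamples are constructed in Section 5, and Section 6 concludes. Longer proofs are collected in the Appendix.

## 2 The Model

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ be a filtered probability space with trivial $\mathcal F_0$ and $\mathcal F=\sigma(\bigcup_t\mathcal F_t)$. Positive results hold on every such space. Counterexamples may be realized on the filtration of an i.i.d. uniform sequence.

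### 2.1 Recursive Variational Preferences

It is convenient to let risk measures act on losses.

**Assumption 2.1.** *The one-step risk measure $\varrho$ is a monotone, convex, law-invariant functional on the bounded random variables of an atomless standard probability space, with $\varrho(0)=0$ and $\varrho(\eta+c)=\varrho(\eta)+c$ for constants $c$.*

Such a functional satisfies $\varrho(\eta)\ge\mathbb E[\eta]$, see [14], Section 4.5. It is continuous along bounded increasing sequences by [16]. We extend it to losses that are bounded below by $\varrho(\eta):=\sup_n\varrho(\eta\wedge n)$.

For $\mathcal F_{t+1}$-measurable $\eta$, let $\varrho_t(\eta)$ be $\varrho$ applied to the conditional law of $\eta$ given $\mathcal F_t$. This construction goes back to [19]; compositions of such maps are characterized in [5]. For general $\eta$ bounded below, set

$$\varrho_t(\eta):=\lim_{T\to\infty}\varrho_t\circ\dots\circ\varrho_{T-1}\big(\mathbb E[\eta|\mathcal F_T]\big). \tag{1}$$

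The sequence increases because $\varrho$ dominates the expectation. The maps $\varrho_t$ inherit monotonicity, convexity, locality, conditional cash invariance, and continuity along increasing sequences. They satisfy $\varrho_t=\varrho_t\circ\varrho_{t+1}\ge\mathbb E[\,\cdot\,|\mathcal F_t]$. The *expected reward* of a payoff $X$ that is bounded above is

$$\pi_t(X):=-\varrho_t(-X)\in[-\infty,\infty).$$

**Definition 2.2 (Critical Rate).** *With $\inf\emptyset=\infty$, let*

$$\lambda^*:=\inf\Big\{\lambda>0\ :\ \varrho(\eta)\le\tfrac1\lambda\ln\mathbb E[e^{\lambda\eta}]\ \text{ for all bounded }\eta\Big\}.$$

Letting $\lambda\downarrow0$ shows that $\lambda^*=0$ if and only if $\varrho=\mathbb E$. Iteration and Jensen's inequality give

$$\varrho_t(\eta)\le\tfrac1\lambda\ln\mathbb E[e^{\lambda\eta}|\mathcal F_t]\qquad\text{for }\lambda>\lambda^*. \tag{2}$$

For $\eta_n\downarrow\eta\ge0$ and $0<\varepsilon<1$, convexity gives

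$$\varrho_t(\eta_n)\le(1-\varepsilon)\,\varrho_t\Big(\frac{\eta}{1-\varepsilon}\Big)+\varepsilon\,\varrho_t\Big(\frac{\eta_n-\eta}{\varepsilon}\Big). \tag{3}$$

**Remark 2.3.** If $\lambda^*<\infty$, then (2) and (3) show that $(\pi_t)_t$ is continuous from below on bounded payoffs. It therefore satisfies Assumption 2.4 in [12] and has the robust representation

$$\pi_t(X)=\operatorname*{ess\,inf}_{\mathbb Q}\big(\mathbb E^{\mathbb Q}[X|\mathcal F_t]+\alpha_t^{\min}(\mathbb Q)\big).$$

Both sides are continuous along decreasing sequences, so the formula extends to payoffs bounded above.

Moreover, a $\mathbb P$-a.s. finite stopping time $\tau$ is then universally finite in the sense of [12]. Indeed, $\pi_0(-b\mathbb I_{\{\tau>T\}})\to0$ gives $b\,\mathbb Q[\tau=\infty]\le\alpha_0^{\min}(\mathbb Q)$ for every $b>0$. Throughout, also when $\lambda^*=\infty$, we use (1) as the definition, and *finite* means $\mathbb P$-a.s. finite.

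**Definition 2.4 (Dynamic gAVaR).** *For $\theta>0$, $\beta>1$ and $p\ge1$, put*

$$a:=(\beta/\theta)^{1/(\beta-1)},\qquad d:=\frac{\beta}{\beta-1},\qquad r:=\min\{\beta,p\}.$$

*Dynamic gAVaR is the recursion generated by*

$$\varrho(\eta)=\min_{m\in\mathbb R}\Big\{m+\frac{\|(1+a(\eta-m))^+\|_p^\beta-1}{a\beta}\Big\}. \tag{4}$$

Substituting $s=1/a-m$ in Definition 5.14 of [12] shows that $\varrho(\eta)=gAVaR_\theta^{\beta,p}(-\eta)+1/(ad)$. The constant normalizes $\varrho(0)$ to zero, which is needed for a grounded penalty. By continuity, (4) remains valid for $\eta\in L^p$ bounded below. The case $\beta=p=2$ is monotone mean-variance. Multiplying all payoffs by $a$ reduces any statement to $a=1$.

### 2.2 The Agent's Problem

A *payoff process* is a real-valued adapted process $X$ that is bounded above by a constant. Its largest loss and its value are

$$L:=\sup_{t\ge0}X_t^-,\qquad V_t:=\operatorname*{ess\,sup}_{\tau\ge t,\ \tau\text{ finite}}\pi_t(X_\tau).$$

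The variational Snell envelope for horizon $T$ is defined by $U_T^T:=X_T$ and $U_t^T:=\max\{X_t,\pi_t(U_{t+1}^T)\}$. We write $\tau^*:=\inf\{t:V_t=X_t\}$.

## 3 Variational Supermartingales

**Definition 3.1.** *A real-valued adapted process $S$, bounded above by a constant, is a* variational supermartingale *if $S_t\ge\pi_t(S_{t+1})$ for all $t$. Submartingales and martingales are defined with $\le$ and $=$.*

By locality, these properties are preserved under stopping. One direction of optional sampling needs no integrability.

**Proposition 3.2.** *If $S$ is a variational submartingale and $\tau\ge t$ is finite, then $S_t\le\pi_t(S_\tau)$.*

*Proof.* We may assume $Y:=-S\ge0$. For $T\ge t$, backward induction gives $Y_t\ge\varrho_t(Y_{\tau\wedge T})\ge\varrho_t(Y_\tau\mathbb I_{\{\tau\le T\}})$. The last term increases to $\varrho_t(Y_\tau)$. □

The other direction is the one on which Theorem 4.5 in [12] rests.

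**Proposition 3.3 (Optional Sampling).** *Let $S$ be a variational supermartingale with $S_t\ge-L$ for all $t$, where $L\ge0$. Assume one of the following.*

(a) *$\mathbb E[e^{\lambda L}]<\infty$ for some $\lambda>\lambda^*$.*

(b) *Preferences are dynamic gAVaR with $p>1$, and $\mathbb E[e^{paL}(1+L)^{-\kappa}]<\infty$ for some $0\le\kappa<1-1/r$.*

*Then $S_t\ge\pi_t(S_\tau)$ for every finite $\tau\ge t$.*

*Proof.* See Appendices A.1 and A.2. □

## 4 Main Results

**Definition 4.1.** *A payoff process $X$ is* regular *if the following hold.*

(i) *$V$ is the smallest variational supermartingale dominating $X$, and $V_t=\max\{X_t,\pi_t(V_{t+1})\}$.*

(ii) *$U_t^T\uparrow V_t$ for every $t$.*

(iii) *If $\tau^*$ is finite, it is optimal.*

*It is a* bubble *if it is a variational martingale and $V_0>X_0$.*

The proviso in (iii) is needed already for $X_t=-1/(t+1)$. For a bubble, $U^T=X$ for every $T$, so the truncated problems recommend stopping at once although waiting is strictly better. Thus (i), (ii) and optional sampling all fail. These bubbles live in the payoff, unlike the penalty bubbles of [1].

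### 4.1 The Critical Rate

**Theorem 4.2.** *Let Assumption 2.1 hold.*

(a) *Suppose each $X_t$ has exponential moments of all orders and $\mathbb E[e^{\lambda L}]<\infty$ for some $\lambda>\lambda^*$. Then $X$ is regular.*

(b) *For every $0<\lambda<\lambda^*$ there is a bubble with each $X_t$ bounded and $\mathbb E[e^{\lambda L}]<\infty$.*

*In particular, unless $\varrho=\mathbb E$, there is a bubble with $L\in L^q$ for all $q<\infty$.*

*Proof.* See Appendix A.3 for (a) and Section 5.1 for (b). □

### 4.2 The Critical Power

**Theorem 4.3.** *For dynamic gAVaR, $\lambda^*=pa$. Let $\kappa^*:=1-1/\min\{\beta,p\}$.*

(a) *If $p>1$ and $\mathbb E[e^{\lambda^*L}(1+L)^{-\kappa}]<\infty$ for some $0\le\kappa<\kappa^*$, then $X$ is regular.*

(b) *For every $\kappa>\kappa^*$ there is a bubble with each $X_t$ bounded and $\mathbb E[e^{\lambda^*L}(1+L)^{-\kappa}]<\infty$.*

(c) *If $p=1$, there is a bubble with each $X_t$ bounded and $\mathbb E[e^{\lambda^*L}]<\infty$.*

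*Proof.* See Appendix A.3 for (a), Lemma 5.1 for $\lambda^*$, and Appendix A.4 for (b) and (c). □

Part (c) shows that the strict inequality $\lambda>\lambda^*$ in Theorem 4.2 cannot be relaxed in general.

## 5 Examples

### 5.1 A Bubble for Every Nonlinear Recursion

Let $0<\lambda<\lambda^*$. By Definition 2.2 and cash invariance, there is a bounded $\xi$ with $\varrho(\xi)=0$ and $\mathbb E[e^{\lambda\xi}]<1$. Then $\mathbb E[\xi]<0$, and $\mathbb E[e^{\lambda'\xi}]\le1$ for some $\lambda'>\lambda$. For independent copies $\xi_i$, put

$$Y_t:=1+\xi_1+\dots+\xi_t,\qquad\sigma:=\inf\{t:Y_t\le0\},\qquad X_t:=-Y_{t\wedge\sigma}.$$

The process $X$ is bounded above, each $X_t$ is bounded, and $X$ is a variational martingale. The time $\sigma$ is finite, so $V_0\ge\pi_0(X_\sigma)\ge0>X_0$. Since $e^{\lambda'Y}$ is a supermartingale, Lundberg's bound $\mathbb P[L\ge x]\le e^{-\lambda'(x-1)}$ holds. Hence $\mathbb E[e^{\lambda L}]<\infty$, which proves Theorem 4.2(b).

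### 5.2 Dynamic Entropic Risk Measures

Let $\varrho(\eta)=\lambda^{-1}\ln\mathbb E[e^{\lambda\eta}]$, so that $\lambda^*=\lambda$. If $\mathbb E[e^{\lambda L}]<\infty$, dominated convergence yields optional sampling and one-step continuity. The argument of Appendix A.3 then shows that $X$ is regular.

No power can be gained here. Start from $Y_0=1$. Let $Y$ move from $2^t$ to $2^{t+1}$ or be absorbed at $0$, with the probabilities that make $e^{\lambda Y}$ a martingale. Level $2^t$ is reached with probability $(e^\lambda-1)/(e^{\lambda2^t}-1)$. Hence $X=-Y$ is a bubble with $\mathbb E[e^{\lambda L}(1+L)^{-\kappa}]<\infty$ for every $\kappa>0$.

### 5.3 Dynamic Generalized AVaR

Let $a=1$. Under gAVaR, large jumps are an inefficient way of raising a variational martingale's loss. The efficient way uses small steps.

**Lemma 5.1.** *Let $g>0$ and $R\ge1+dg$. If $\xi=g$ with probability $(1+dg)^{-p/d}$ and $\xi=g-R$ otherwise, then $\varrho(\xi)=0$. Moreover, $\lambda^*=p$.*

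*Proof.* Apply (4) to $\xi-g$ and write $M=1-m$. The objective is at least

$$1-M+\frac{(1+dg)^{1-\beta}(M^+)^\beta-1}{\beta},$$

with equality for $M\le R$. This bound is minimal at $M=1+dg$, where it equals $-g$. Thus $\varrho(\xi)=0$.

Since $((1+x)^+)^p\le e^{px}$, the choice $m=p^{-1}\ln\mathbb E[e^{p\eta}]$ in (4) gives $\lambda^*\le p$. Conversely, as $g\downarrow0$,

$$\mathbb E[e^{\lambda\xi}]=1+g\big(\lambda-p(1-e^{-\lambda R})\big)+o(g).$$

For $\lambda<p$, large $R$ and small $g$, this is less than one. Hence $\lambda^*\ge p$. □

We alternate such steps with rare large losses. Write $F(\varepsilon,h):=\varrho(h\mathbb I_E)$ for an event $E$ of probability $\varepsilon$. Take sequences $\varepsilon_i\in(0,1)$, $h_i>0$, $D_i>0$ and $x_i\uparrow\infty$, for $i\ge0$. Put $u_i:=F(\varepsilon_i,h_i)$ and $\Gamma_i:=\sum_{l<i}u_l$.

**Proposition 5.2.** *Suppose that for all $i$,*

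$$D_{i+1}-D_i\ge F(\varepsilon_i,h_i+D_{i+1})-u_i,\qquad x_i-u_i\ge D_{i+1}+2. \tag{5}$$

*Then there is a bubble with each $X_t$ bounded such that, for $0\le\kappa<1$ and a constant $C$,*

$$\mathbb E\big[e^{pL}(1+L)^{-\kappa}\big]\le C+C\sum_{i\ge0}e^{-p\Gamma_i}(1+x_i)^{-\kappa}\big(x_{i+1}+e^{ph_i}\big). \tag{6}$$

*Proof.* We build two loss processes $Y,Y'\ge0$ that are absorbed at a common value. Round $i$ starts from $(Y,Y')=(x_i,x_i-D_i)$ and has two parts.

*The gamble.* With probability $\varepsilon_i$, both processes are absorbed at $x_i-u_i+h_i$. Otherwise they move to $(x_i-u_i,\ x_i-u_i-D_{i+1})$.

*The climb.* Divide $x_{i+1}-x_i+u_i$ into $n_i$ equal steps $g_i\le1/d$, with $n_i$ so large that $\sum_in_ig_i^2\le1$. At each step, both processes rise by $g_i$ with probability $(1+dg_i)^{-p/d}$. Otherwise both are absorbed at $0$.

In the gamble, the risk of the next value of $Y$ is $x_i$. By (5), that of $Y'$ is

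$$x_i-u_i-D_{i+1}+F(\varepsilon_i,h_i+D_{i+1})\le x_i-D_i.$$

During the climb, both processes are at least $2$ until absorption, so Lemma 5.1 applies to both. Therefore $X:=-Y$ is a variational martingale and $-Y'$ is a variational submartingale.

Since $(1+dg)^{-p/d}\le e^{-pg+pdg^2/2}$, surviving a total climb of length $\ell$ has probability at most $e^{-p\ell+pd/2}$. The absorption time $\sigma$ is thus finite. Proposition 3.2 gives

$$V_0\ge\pi_0(-Y'_\sigma)\ge-Y'_0=X_0+D_0.$$

Let $L'$ be the highest level of $Y$ before absorption. For $y\in[x_i,x_{i+1})$, the same bound gives $\mathbb P[L'>y]\le Ce^{-p(y+\Gamma_i)}$. Round $i$ is reached with probability at most $Ce^{-p(x_i+\Gamma_i)}$, and absorption in its gamble occurs below $x_i+h_i$. The function $\Phi(y)=e^{py}(1+y)^{-\kappa}$ is increasing with $\Phi'\le p\Phi$. Integrating the tail of $L'$ and adding the contributions of the gambles yields (6). □

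The exponent $\kappa^*$ can now be anticipated. Suppose $u_i\approx u$ and $x_i\approx e^{bi}$. Our way of satisfying (5) takes $h_i$ slightly larger than $rui$. Then (6) converges if $(1-\kappa)b<pu$ and $\kappa b>p(r-1)u$. These two requirements are compatible exactly when $\kappa>1-1/r$.

## 6 Conclusions

For iterated law-invariant risk measures and payoffs bounded above, we have determined the exponential rate at which the infinite horizon theory of [12] breaks down. The $L^p$ domain of a static risk measure gives no indication of this rate. For dynamic gAVaR with $p>1$, we have also determined the power correction, and the counterexamples of Section 5.3 show that it cannot be improved.

We leave open the endpoint $\kappa=\kappa^*$ for $p>1$, the boundary behavior of general one-step risk measures, and payoffs that are unbounded above.

## A Proofs

### A.1 Proof of Proposition 3.3(a)

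We begin with a reduction used for both parts. Shifting $S$ and $L$ by a constant and stopping at $\tau$, we obtain a process $Y:=-S$ with

$$0\le Y_s\le L,\qquad Y_s\le\varrho_s(Y_{s+1})\qquad(s\ge t).$$

Put $Y'_s:=\varrho_s(Y_\tau)$. Then $Y'_s=\varrho_s(Y'_{s+1})$, and $Y'_s=Y_s$ on $\{\tau\le s\}$.

Suppose the assertion fails. Then $Y'_t<Y_t\le y_0$ on an $\mathcal F_t$-event of positive probability, for some constant $y_0$. Condition $\mathbb P$ on this event and relabel $t$ as $0$; the initial $\sigma$-field need no longer be trivial. The moment assumptions are preserved. Also $\mathbb E[Y'_s]\le\mathbb E[Y'_0]<\infty$, so $Y'$ is finite. With $D_t:=(Y_t-Y'_t)^+$, it remains to derive the contradiction $\mathbb E[D_0]=0$.

Below we choose $\mathcal F_{t+1}$-measurable $z_{t+1}\ge0$ with $\mathbb E[z_{t+1}|\mathcal F_t]=1$, and set $Z_t:=z_1\cdots z_t$, $Z_0:=1$. On each $\mathcal F_T$, the measure $\mathbb Q$ has density $Z_T$.

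We now prove (a). Fix $\lambda^*<\lambda'<\lambda$ and $\varepsilon>0$. The conditional robust representation in [11] reads

$$\varrho_t(\eta)=\operatorname*{ess\,sup}_z\big(\mathbb E[z\eta|\mathcal F_t]-\gamma_t(z)\big)$$

for bounded $\mathcal F_{t+1}$-measurable $\eta$, where $\gamma_t$ is the minimal one-step penalty. It extends to $\eta\ge0$ by monotone limits. By (2) and the entropic duality in [13], Lemma 6.2,

$$\lambda'\gamma_t(z)\ge\mathbb E[z\ln z|\mathcal F_t].$$

Since $\varrho_t(Y_{t+1})$ is finite by (2), pasting along a countable $\mathcal F_t$-partition gives $z_{t+1}$ with finite penalty $\gamma_t:=\gamma_t(z_{t+1})$ such that

$$Y_t\le\mathbb E^{\mathbb Q}[Y_{t+1}|\mathcal F_t]-\gamma_t+\varepsilon2^{-t-1},\qquad Y'_t\ge\mathbb E^{\mathbb Q}[Y'_{t+1}|\mathcal F_t]-\gamma_t. \tag{7}$$

All terms here are finite.

For $G_t:=\lambda'Y_t-\ln Z_t$, we obtain $\mathbb E^{\mathbb Q}[G_{t+1}|\mathcal F_t]\ge G_t-\lambda'\varepsilon2^{-t-1}$. Furthermore,

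$$\mathbb E^{\mathbb Q}\big[e^{G_t+(\lambda-\lambda')Y_t}\big]\le\mathbb E[e^{\lambda L}].$$

Thus $G_t^+$ is integrable. By induction, $G_t$ is integrable with $\mathbb E^{\mathbb Q}[G_t]\ge-\lambda'\varepsilon$. Jensen's inequality now bounds $\mathbb E^{\mathbb Q}[Y_t]$ uniformly in $t$, and hence also $\mathbb E[Z_t\ln Z_t]=\mathbb E^{\mathbb Q}[\lambda'Y_t-G_t]$.

Consequently, $Z$ converges in $L^1$ to a density $Z_\infty$ of finite entropy. Young's inequality gives $\mathbb E[Z_\infty L]<\infty$. Subtracting the inequalities in (7) and iterating,

$$\mathbb E[D_0]\le\mathbb E^{\mathbb Q}[D_T]+\varepsilon\le\mathbb E[Z_\infty L\,\mathbb I_{\{\tau>T\}}]+\varepsilon.$$

Let $T\to\infty$ and then $\varepsilon\downarrow0$. □

### A.2 Proof of Proposition 3.3(b)

Let $a=1$ and $p>1$, and write $j(x):=x-1-\ln x\ge0$. We need two one-step estimates, in which constants depend only on $\beta$ and $p$.

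Fix $0\le\eta\in L^p$. The objective in (4) is convex, coercive and continuously differentiable in $m$. It is strictly convex where the norm is positive and has slope one elsewhere. Let $m$ be its unique minimizer, and put

$$s:=(1+\eta-m)^+,\qquad n:=\|s\|_p,\qquad N:=n^\beta,\qquad z:=n^{\beta-p}s^{p-1}.$$

The first order condition is $\mathbb E[z]=1$. Write $\mathbb E^z[\,\cdot\,]:=\mathbb E[z\,\cdot\,]$. Then $\mathbb E^z[s]=N$. Since $\mathbb E[s^{p-1}]\le n^{p-1}$, we have $N\ge1$, and hence $z\le Ns^{p-1}$.

**Lemma A.1.** *On $\{s>0\}$, let $\zeta:=p(\eta-\varrho(\eta))-\ln z$ and $\xi:=\max\{\ln s,-p\}$. Put $e:=\mathbb E^z[\zeta]$. Then $e$ is finite and*

$$j(N)+\mathbb E^z[j(s)]+\mathbb E^z[\xi^2]\le Ce,\qquad\zeta+\frac e{r-1}\ge\xi-\mathbb E^z[\xi]. \tag{8}$$

*Proof.* As $\eta-\varrho(\eta)=s-1-(N-1)/\beta$ on $\{s>0\}$,

$$\zeta=p\,j(s)+\ln s-\frac p\beta j(N)-\ln N.$$

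Put $J:=\ln N-\mathbb E^z[\ln s]$. It is nonnegative by Jensen's inequality and finite because $p>1$. Then

$$\mathbb E^z[j(s)]=j(N)+J,\qquad e=\frac{p(\beta-1)}{\beta}j(N)+(p-1)J.$$

Together with $\xi^2\le Cj(s)$, this proves the first inequality.

Since $r\le\beta$ and $r\le p$, we have $e/(r-1)\ge(p/\beta)j(N)+J$. Therefore

$$\zeta+\frac e{r-1}\ge p\,j(s)+\ln s-\mathbb E^z[\ln s].$$

Finally, $p\,j(s)+\ln s\ge\xi$ and $\ln s\le\xi$. □

Choose $C_r\ge1$ with $\min\{C_r,C_r^{r-1}\}\ge r/(r-1)$. For $B>0$, let $K:=C_rB$ and

$$f_B(x):=\frac K{r-1}\Big(1-(1+x/K)^{1-r}\Big)\quad(x\ge0),\qquad f_B(x):=x\quad(x<0).$$

This function is increasing, concave, differentiable and bounded above. Moreover, $f_B(x)\to x$ as $B\to\infty$.

**Lemma A.2.** *If $0\le D\le\eta$, then*

$$f_B\big(\varrho(\eta)-\varrho(\eta-D)\big)\le\mathbb E^z\big[f_B(D)+Cs\,\mathbb I_{\{s>B\}}\big].$$

*Proof.* Write $f=f_B$ and $w_s(x):=\frac sr\big(1-((1-x/s)^+)^r\big)$. By concavity of $w_1$, the value $w_s(x)=sw_1(x/s)$ is nondecreasing in $s$. It is at most $s/r$.

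Let $m-y$ be the minimizer in (4) for $\eta-D$. Put $s':=(1+\eta-D-m+y)^+$ and $n':=\|s'\|_p$. On $\{s>0\}$ we have $s'=(s-(D-y))^+$. Convexity of $x\mapsto x^{\beta/r}$ gives

$$\varrho(\eta)-\varrho(\eta-D)=y+\frac{n^\beta-n'^\beta}\beta\le y+\frac{n^\beta-n^{\beta-r}n'^r}r.$$

Hölder's inequality gives $n^{\beta-r}n'^r\ge\mathbb E^z[s^{1-r}s'^r]$. As $n^\beta=\mathbb E^z[s]$, we conclude that

$$\varrho(\eta)-\varrho(\eta-D)\le y+\mathbb E^z[w_s(D-y)].$$

By monotonicity and concavity of $f$, it now suffices to prove

$$f(y)+f'(y)\,w_s(x-y)\le f(x)+Cs\,\mathbb I_{\{s>B\}}\qquad(x\ge0,\ y\in\mathbb R,\ s>0). \tag{9}$$

If $y<0$, the left side is at most $w_s(x)$, which is its value at $y=0$. So assume $y\ge0$. If $s>B$, the left side is at most $K/(r-1)+s/r\le Cs$. If $s\le B$, we may replace $w_s$ by $w_B$, and two cases remain.

For $x\ge y$, integrate the inequality

$$\frac{f'(y+v)}{f'(y)}\ge e^{-rv/K}\ge e^{-(r-1)v/B}\ge w_B'(v)\qquad(v\ge0).$$

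For $x=y-v$ with $0\le v\le y$, we have

$$\frac{f(y)-f(x)}{f'(y)}=\int_0^v\Big(1-\frac u{K+y}\Big)^{-r}du\le\frac K{r-1}\Big(\big(1+\tfrac vK\big)^r-\big(1+\tfrac vK\big)\Big),$$

where we replaced $K+y$ by $K+v$. The right side and $-w_B(-v)$ both have value $0$ and slope $1$ at $v=0$. Their second derivatives are

$$\frac rK\Big(1+\frac vK\Big)^{r-2}\qquad\text{and}\qquad\frac{r-1}B\Big(1+\frac vB\Big)^{r-2}.$$

The first is at most the second by the choice of $C_r$. This proves (9). □

*Proof of Proposition 3.3(b).* We use the reduction and notation of Appendix A.1. Apply the above construction to the conditional law of $\eta=Y_{t+1}$ given $\mathcal F_t$. This is possible because $L\in L^p$, and the minimizer is measurable by uniqueness. We obtain $\mathcal F_t$-measurable $N_t,e_t$ and $\mathcal F_{t+1}$-measurable $s_{t+1},z_{t+1},\zeta_{t+1},\xi_{t+1}$.

Put $G_t:=pY_t-\ln Z_t$. Since $Y_t\le\varrho_t(Y_{t+1})$,

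$$G_{t+1}-G_t\ge\zeta_{t+1}\qquad\mathbb Q\text{-a.s.} \tag{10}$$

The main task is to show that $\sum_t\mathbb E^{\mathbb Q}[e_t]<\infty$.

For $R\in\mathbb N$, let $\nu:=R\wedge\inf\{t:e_t>R\}$, and define

$$\mathcal E:=\mathbb E^{\mathbb Q}\sum_{t<\nu}e_t<\infty,\qquad A:=\max_{t\le\nu}(-G_t),\qquad\hat Y:=\max_{t\le\nu}Y_t,\qquad\Lambda:=\ln(1+\hat Y).$$

Note that $A\ge-py_0$. Constants below do not depend on $R$. Let $\Phi(x):=e^{px}(1+x)^{-\kappa}$, and note that $\Phi'\ge(p-\kappa)\Phi>0$.

*Step 1: the minimum of $G$.* By (8), the $\mathbb Q$-martingale with increments $(\xi_{t+1}-\mathbb E^{\mathbb Q}[\xi_{t+1}|\mathcal F_t])\mathbb I_{\{t<\nu\}}$ has second moment at most $C\mathcal E$. As $G_0\ge0$, the inequalities (8) and (10), together with Doob's inequality, give

$$\mathbb E^{\mathbb Q}[A]\le\frac{\mathcal E}{r-1}+C\sqrt{\mathcal E}. \tag{11}$$

*Step 2: the maximum of $Y$.* Let $\hat z:=1\vee\max_{1\le t\le\nu}z_t$. Use $z_{t+1}\le N_ts_{t+1}^{p-1}$, the elementary bound $x\le2+2j(x)$, (8) and Jensen's inequality. They give

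$$\mathbb E^{\mathbb Q}[\ln\hat z]\le p\ln(2+C\mathcal E).$$

For $x\ge y_0$, let $\sigma:=\inf\{t:Y_t>x\}\ge1$. On $\{\sigma\le\nu\}=\{\hat Y>x\}$,

$$\frac{e^{px}}{Z_\sigma}\ge\frac{e^{G_{\sigma-1}}}{z_\sigma}\ge\frac{e^{-A}}{\hat z}.$$

Taking expectations,

$$\mathbb E^{\mathbb Q}\big[e^{-A}\hat z^{-1}\mathbb I_{\{\hat Y>x\}}\big]\le e^{px}\,\mathbb P[L>x].$$

Integrate against $(1+x)^{-\kappa}dx$ over $[y_0,\infty)$. The right side has a finite integral since $\mathbb E[\Phi(L)]<\infty$. As $e^{-A}/\hat z\le e^{py_0}$, we obtain

$$\mathbb E^{\mathbb Q}\big[e^{(1-\kappa)\Lambda-A}\hat z^{-1}\big]\le C.$$

Jensen's inequality and (11) now give

$$(1-\kappa)\,\mathbb E^{\mathbb Q}[\Lambda]\le\frac{\mathcal E}{r-1}+C(1+\sqrt{\mathcal E}). \tag{12}$$

*Step 3: closing the estimate.* We have $e^{G_\nu-\kappa\Lambda}\le\Phi(\hat Y)/Z_\nu$. The $\mathbb Q$-expectation of the right side is at most $\mathbb E[\Phi(L)]$. By (8), the sum $\sum_{t<\nu}\zeta_{t+1}$ is integrable with mean $\mathcal E$. Thus (10) and Jensen's inequality imply

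$$\mathcal E\le\mathbb E^{\mathbb Q}[G_\nu]\le\kappa\,\mathbb E^{\mathbb Q}[\Lambda]+C.$$

Combined with (12), this yields

$$\Big(1-\kappa-\frac\kappa{r-1}\Big)\mathcal E\le C(1+\sqrt{\mathcal E}).$$

The bracket is positive precisely when $\kappa<1-1/r$. Hence $\mathcal E$, $\mathbb E^{\mathbb Q}[A]$ and $\mathbb E^{\mathbb Q}[\Lambda]$ are bounded uniformly in $R$. By monotone convergence, the same bounds hold with any deterministic $T$ in place of $\nu$, uniformly in $T$.

Two consequences follow. First, $s\le4j(s)$ for $s>4$, so (8) gives

$$\sum_t\mathbb E^{\mathbb Q}\big[s_t\mathbb I_{\{s_t>4\}}\big]<\infty. \tag{13}$$

Second, $\ln Z_T=pY_T-G_T$ is bounded above in $\mathbb Q$-probability, uniformly in $T$. For every $b>0$,

$$\mathbb Q[\tau>T]\le b\,\mathbb P[\tau>T]+\mathbb Q[Z_T>b].$$

Letting $T\to\infty$ and then $b\to\infty$ shows that $\mathbb Q[\tau>T]\to0$.

*Step 4: comparison.* Since $Y'_{t+1}\ge Y_{t+1}-D_{t+1}\ge0$, we have

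$$D_t\le\varrho_t(Y_{t+1})-\varrho_t(Y_{t+1}-D_{t+1}).$$

Apply Lemma A.2 conditionally and iterate. This gives

$$\mathbb E[f_B(D_0)]\le\mathbb E^{\mathbb Q}[f_B(D_T)]+C\sum_t\mathbb E^{\mathbb Q}\big[s_t\mathbb I_{\{s_t>B\}}\big].$$

The first term on the right vanishes as $T\to\infty$, because $f_B$ is bounded on $[0,\infty)$ and $D_T=0$ on $\{\tau\le T\}$. By (13), the second vanishes as $B\to\infty$. Hence $\mathbb E[D_0]=0$. □

### A.3 Proof of Theorems 4.2(a) and 4.3(a)

We may assume $X\le0$. By induction, $U_t^T$ increases in $T$. Call its limit $U_t$. Stopped at the first time $\tau\ge t$ with $U_\tau^T=X_\tau$, the envelope $U^T$ is a variational martingale. Thus $U_t^T=\pi_t(X_\tau)$, and $X\le U\le V$.

Apply (3) to $\eta_T:=-U_{t+1}^T\downarrow\eta:=-U_{t+1}$, noting that $0\le\eta_T\le-X_{t+1}$. For every $b>0$, the risk $\varrho_t(b\eta)$ is finite and $\varrho_t(b(\eta_T-\eta))\to0$. In Theorem 4.2(a), this follows from (2) and dominated convergence. In Theorem 4.3(a), it follows from (4) with $m=0$ and $L\in L^p$.

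The finite convex function $b\mapsto\varrho_t(b\eta)$ is continuous on $(0,\infty)$. Letting $T\to\infty$ and then $\varepsilon\downarrow0$ in (3) therefore gives $\varrho_t(\eta_T)\downarrow\varrho_t(\eta)$. Consequently,

$$U_t=\max\{X_t,\pi_t(U_{t+1})\}.$$

Let $S\ge X$ be any variational supermartingale. Proposition 3.3 gives $S_t\ge\pi_t(S_\tau)\ge\pi_t(X_\tau)$ for all finite $\tau\ge t$, so $S\ge V$. Taking $S=U$ shows $U=V$. This proves (i) and (ii).

Finally, $V$ stopped at $\tau^*$ is a variational martingale. If $\tau^*$ is finite, Proposition 3.2 gives $V_0\le\pi_0(X_{\tau^*})$, which proves (iii). □

### A.4 Proof of Theorem 4.3(b) and (c)

Let $a=1$. We choose the sequences in Proposition 5.2.

*ad (b):* It suffices to treat $1-1/r<\kappa<1$. For $k>0$, define

$$\varphi(k):=\min_m\Big\{m+\frac{\big(((1-m)^+)^p+k\big)^{\beta/p}-1}\beta\Big\}.$$

For fixed $v>0$,

$$F(kh^{-p},vh)\longrightarrow\varphi(kv^p)\qquad(h\to\infty). \tag{14}$$

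Indeed, the convex objectives in (4) converge pointwise to the coercive objective defining $\varphi(kv^p)$, so their minima converge.

We claim that

$$\varphi(k)\sim k/p\quad(k\downarrow0),\qquad\varphi(k)\sim k^{\beta/p}/\beta\quad(k\to\infty). \tag{15}$$

At $k=0$, the objective is nonnegative and vanishes only at $m=0$. Its $k$-derivative is continuous near that point and equals $1/p$ there. Since the minimizers tend to $0$ as $k\downarrow0$, the first relation follows. For the second, let $k\ge1$. The choice $m=1$ gives $\varphi(k)\le1+k^{\beta/p}/\beta$. With $M:=\max\{k^{1/p},m^-\}$, the objective is at least

$$\frac{M^\beta-1}\beta-M\ \ge\ \frac{k^{\beta/p}-1}\beta-k^{1/p}.$$

This proves (15).

Choose $\mu$ with $r<\mu<1/(1-\kappa)$, and $\delta>0$ with $(1+\delta)^r<1+\delta\mu$. By (15), there is a $k$, small if $p\le\beta$ and large if $\beta<p$, such that $u:=\varphi(k)>0$ and

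$$\varphi\big(k(1+\delta)^p\big)-u<\delta\mu u.$$

Since $\mu(1-\kappa)<1$, we can choose $b$ with

$$\frac{p(\mu-1)u}\kappa<b<\frac{pu}{1-\kappa}.$$

Now set

$$h_i:=\mu u(i+i_0),\qquad\varepsilon_i:=kh_i^{-p},\qquad D_i:=\delta\mu u(i+i_0-1),\qquad x_i:=x_0e^{bi}.$$

Then $D_{i+1}=\delta h_i$ and $D_{i+1}-D_i=\delta\mu u$. By (14), the first condition in (5) holds for all $i$ if $i_0$ is large. The second holds if $x_0$ is then chosen large.

Moreover, $u_i\to u$, so $\Gamma_i=ui+o(i)$. The terms of the series in (6) are at most

$$e^{((1-\kappa)b-pu)i+o(i)}+e^{(p(\mu-1)u-\kappa b)i+o(i)}.$$

Both rates are negative, so the series converges.

*ad (c):* Let $p=1$. If $\varepsilon h\le1$, the choice $m=\varepsilon h$ in (4) and the bound $\varrho\ge\mathbb E$ give $F(\varepsilon,h)=\varepsilon h$. Set

$$D_i:=1+\frac i2,\qquad\varepsilon_i:=\frac1{2D_{i+1}},\qquad h_i:=\sqrt{D_{i+1}},\qquad x_i:=D_{i+1}+3.$$

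Then $\varepsilon_i(h_i+D_{i+1})\le1$ and $\varepsilon_iD_{i+1}=1/2$, so (5) holds. We have $u_i=1/(2\sqrt{D_{i+1}})$ and hence $\Gamma_i=2\sqrt{D_i}+O(1)$. For $\kappa=0$, the terms in (6) are $O\big(D_ie^{-2\sqrt{D_i}}+e^{-\sqrt{D_i}}\big)$, which is summable. □

## References

[1] B. Acciaio, H. Föllmer, I. Penner, Risk Assessment for Uncertain Cash Flows: Model Ambiguity, Discounting Ambiguity, and the Role of Bubbles, Finance Stochastics 16 (2012), 669-709.

[2] J. Azéma, R.F. Gundy, M. Yor, Sur l'intégrabilité uniforme des martingales continues, Séminaire de Probabilités XIV, Lecture Notes in Math. 784 (1980), 53-61.

[3] E. Bayraktar, I. Karatzas, S. Yao, Optimal Stopping for Dynamic Convex Risk Measures, Illinois J. Math. 54 (2010), 1025-1067.

[4] E. Bayraktar, S. Yao, Quadratic Reflected BSDEs with Unbounded Obstacles, Stoch. Proc. Appl. 122 (2012), 1155-1203.

[5] M. Beiglböck, S.M. Pesenti, M. Sylvestre, Adapted Law Invariance and Time-Consistent Dynamic Risk Measures, arXiv:2607.04392, 2026.

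[6] D. Belomestny, V. Krätschmer, Optimal Stopping under Model Uncertainty: Randomized Stopping Times Approach, Ann. Appl. Prob. 26 (2016), 1260-1295.

[7] P. Briand, Y. Hu, Quadratic BSDEs with Convex Generators and Unbounded Terminal Conditions, Prob. Theory Rel. Fields 141 (2008), 543-567.

[8] P. Cheridito, T. Li, Risk Measures on Orlicz Hearts, Math. Finance 19 (2009), 189-214.

[9] F. Delbaen, Y. Hu, A. Richou, On the Uniqueness of Solutions to Quadratic BSDEs with Convex Generators and Unbounded Terminal Conditions, Ann. Inst. H. Poincaré Prob. Stat. 47 (2011), 559-574.

[10] F. Delbaen, Y. Hu, A. Richou, On the Uniqueness of Solutions to Quadratic BSDEs with Convex Generators and Unbounded Terminal Conditions: The Critical Case, Discrete Contin. Dyn. Syst. 35 (2015), 5273-5283.

[11] K. Detlefsen, G. Scandolo, Conditional and Dynamic Convex Risk Measures, Finance Stochastics 9 (2005), 539-561.

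[12] D. Engelage, Optimal Stopping with Dynamic Variational Preferences, Bonn Econ Discussion Paper 20/2009.

[13] H. Föllmer, I. Penner, Convex Risk Measures and the Dynamics of their Penalty Functions, Statistics Decisions 24 (2006), 61-96.

[14] H. Föllmer, A. Schied, Stochastic Finance: An Introduction in Discrete Time, 2nd edition, Walter de Gruyter, Berlin, 2004.

[15] D. Jelito, Ł. Stettner, Risk-Sensitive Optimal Stopping with Unbounded Terminal Cost Function, arXiv:2104.00731, 2021.

[16] E. Jouini, W. Schachermayer, N. Touzi, Law Invariant Risk Measures Have the Fatou Property, Adv. Math. Econ. 9 (2006), 49-71.

[17] F. Maccheroni, M. Marinacci, A. Rustichini, Dynamic Variational Preferences, J. Econ. Theory 128 (2006), 4-44.

[18] F. Riedel, Optimal Stopping with Multiple Priors, Econometrica 77 (2009), 857-908.

[19] S. Weber, Distribution-Invariant Risk Measures, Information, and Dynamic Consistency, Math. Finance 16 (2006), 419-441.
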